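# Transferring Dissipativity from Constant to Random Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a dissipativity property that holds for every constant input delay survives a randomly varying delay. Time is discrete, delays are at least one step, and the supply rate $(Q,S,R)$ has $Q\preceq0$. The plant is either linear or nonlinear with a dissipative linear embedding, a class that includes smooth incrementally dissipative systems started at rest. A delay process is called *unbiased* if the probability that a sample will be applied at any given age does not depend on what is known when it is sent. Every unbiased process is shown to preserve dissipativity in expectation, with $R$ replaced by $5R$. This covers links that have independent transit times and dropouts and that hold the freshest packet. For i.i.d. delays $2R$ suffices, and the factor 2 is optimal over time-varying plants. Conversely, if a bounded, stationary, ergodic delay process is not unbiased, then no finite factor works, even for scalar finite impulse response plants. Distribution-dependent versions improve published bounds in a numerical example.

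**Keywords:** time-delays, dissipativity, stochastic control, networked control, passivity

## 1 Introduction

Dissipativity and conic sectors certify the stability of a network from properties of its parts [2–5]. When the parts exchange signals with constant delays, these properties can often still be computed [6,7]. For a stable single-input single-output (SISO) linear time-invariant (LTI) plant, they can be read from a Nyquist plot. Time-varying delays are harder. A sample may be skipped or applied many times, so worst-case analyses need estimates of their own [8–10], and even the gain grows with the range of the delay.

Probabilistic information can reduce this conservatism. Exact mean-square stability tests are available for LTI loops with independent packet delays [12]. For nonlinear systems, Reference [13] gives a delay-independent first-mean test based on Lipschitz matrices. Closest to this paper is Reference [1], which builds on stochastic dissipativity [11] and derives a sufficient linear matrix inequality (LMI) for LTI plants with bounded, independent, identically distributed (i.i.d.) input delays. For nonlinear plants, it leaves the choice of a Lyapunov–Krasovskii functional open. Its example also raises a more basic question, because the certified stochastic sectors can be much larger than the constant-delay Nyquist plots shown beside them. How much dissipativity does a random delay really destroy?

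Here, that question is answered without constructing a functional. Suppose that $Q\preceq0$ and that the plant is $(Q,S,R)$-dissipative at each constant value the delay can take. For a nonlinear plant, this is required of a linear embedding (Assumption 1). The results are as follows.

- Under every unbiased delay process, the plant is $(Q,S,5R)$-dissipative-in-expectation. The delays may be strongly correlated and unbounded (Theorem 2).
- Under i.i.d. delays, $5R$ improves to $2R$. No smaller factor holds for all linear time-varying plants and all distributions (Theorem 2 and Proposition 1).
- Among bounded, stationary, ergodic delay processes, the unbiased ones are exactly those that admit a finite factor. The best factor is therefore either at most 5 or infinite (Theorem 3).

Splitting a random delay into a mean filter and a noise is standard in linear mean-square analysis [12]. The new step is to write the randomly delayed signal as an average of constantly delayed signals. Each of these is driven by the true input plus a correction that depends on *future* delays. A causal plant cannot correlate with the corrections, so only their energy has to be paid for.

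### 1.1 Preliminaries

Signals are real vector sequences on $\mathbb Z$ that vanish at negative times, unless stated otherwise. The $\ell_2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Write $(z^{-w}u)(k)=u(k-w)$, $|x|_R^2=x^TRx$, and $\mathrm{He}(M)=M+M^T$. The imaginary unit is $\mathrm i$.

A *plant* is a map $y=G(v)$ for which each $y(k)$ is a Borel function of $v(0),\dots,v(k)$ that is bounded on bounded sets. Its initial state is fixed and is part of $G$.

A filtration $(\mathcal F_k)_{k\in\mathbb Z}$ records what is known at each time. A *delay process* is a sequence of $\mathcal F_k$-measurable positive integers $w_k$. The *delayed plant* is
$$y=G(v),\qquad v(k)=u(k-w_k).\tag{1}$$
An input $u$ is *admissible* if each $u(k)$ is bounded and $\mathcal F_k$-measurable. Inputs produced by feedback are of this kind.

### 1.2 A Motivating Counterexample

The following scalar linear plant shows that i.i.d. delays can halve a gain margin. It also shows that tests with deterministic inputs can miss this loss.

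Fix $L\ge4$ and divide the nonnegative times into consecutive cells $0,1,2,\dots$ of length $L+2$. Let $e_m$ be the unit vector that alternates between $\pm L^{-1/2}$ on the first $L$ times of cell $m$ and is zero elsewhere. Let $P$ be the orthogonal projection onto the complement of all the vectors $z^{-1}e_m$ and $z^{-2}e_m$. This projection acts separately on each cell. Define
$$Gv=2\sum_{t\ge0}(Pv)(t)\,e_{t+1}.\tag{2}$$
Cell $t+1$ lies after the cell containing time $t$, so $G$ is causal.

For $w\in\{1,2\}$, the operator $B=Gz^{-w}$ on $\ell_2(\mathbb Z)$ satisfies $\|B\|\le2$ and $B^2=0$. Split $\xi=\xi_1+\xi_2$ along the closure of the range of $B$ and its orthogonal complement. Then
$$\langle B\xi,\xi\rangle=\langle B\xi_2,\xi_1\rangle\ge-2\|\xi_1\|\|\xi_2\|\ge-\|\xi\|^2 .$$
By causality, this also holds on finite horizons. Thus the plant is $(0,\frac12,1)$-dissipative at both constant delays, and any negative feedback gain $K\in(0,1)$ gives a stable loop.

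Now let $w_k$ be i.i.d. and uniform on $\{1,2\}$. The randomly delayed version of $e_m$ is its mean, $\frac12(z^{-1}+z^{-2})e_m$, plus a noise with independent entries. The noise has total variance $1-\frac1{2L}$, and each entry has variance at most $1/L$. In each cell, $P$ removes a two-dimensional subspace that contains the mean. The expected energy that remains is therefore a constant $\mu\ge1-3/L$.

Close the loop with $u=e_0-Ky$. Then $u=\sum_m\alpha_me_m$, where $\alpha_0=1$ and $\alpha_{t+1}=-2K(Pv)(t)$. Each $\alpha_m$ is independent of the delays in cell $m$. Call cell $t+1$ a child of the cell containing $t$. The expected energy of $u$ in the $g$th generation of cells is $(4K^2\mu)^g$. Hence, for every $K>\frac12$ and all sufficiently large $L$,
$$\mathbb E\|u\|^2=\mathbb E\|y\|^2=\infty.\tag{3}$$

For deterministic $u$, however, the expected supply is the average of the two constant-delay supplies, so the $(0,\frac12,1)$ inequality still holds. If $K<K'<1$, the controller is $(-1/K',\frac12,K^2/K'-K)$-dissipative, and the pair passes the network test of [1, Theorems 1 and 2]. That test therefore needs its hypothesis for random inputs that depend on earlier delays. The definition used below requires this explicitly.

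## 2 Stochastic Dissipativity Theory

This section defines the delay processes and dissipativity properties of interest and records the associated stability theorem.

**Definition 1.** A delay process is *unbiased with law* $p$ if
$$\mathbb P(w_{k+\ell}=\ell\mid\mathcal F_k)=p_\ell\quad\text{almost surely, for all }k\in\mathbb Z,\ \ell\ge1.\tag{4}$$

The event in (4) says that the sample sent at time $k$ is applied at age $\ell$. The following notation is used throughout:
$$\mathcal W=\{w:p_w>0\},\qquad w_m=\min\mathcal W,\qquad t_i=\sum_{\ell>i}p_\ell,\qquad h_\ell=\frac{p_\ell}{t_{\ell-1}},$$
$$c_w=\sum_{\ell=1}^{w}h_\ell(1-h_\ell),\qquad \theta=1-\min_{\omega}\Big|\sum_\ell p_\ell e^{-\mathrm i\omega\ell}\Big|^2\le1 .$$
Here $h_\ell$ is needed only when $t_{\ell-1}>0$. Exchanging sums gives
$$\sum_wp_wc_w=\sum_\ell p_\ell(1-h_\ell)\le1.\tag{5}$$

Delays that are i.i.d. are unbiased for their natural filtration. A second example is the *packet link*. Packet $k$ has transit time $\tau_k\in\{1,2,\dots,\infty\}$, where $\infty$ means that it is lost. The $\tau_k$ are i.i.d. and finite with positive probability. The actuator holds the most recently sent packet among those received, so
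$$w_j=\min\{\ell\ge1:\tau_{j-\ell}\le\ell\}.$$
Take $\mathcal F_k=\sigma(\tau_l:l<k)$, which lets the sender know the fate of every earlier packet. The event $\{w_{k+\ell}=\ell\}$ depends only on $\tau_k,\dots,\tau_{k+\ell-1}$. Therefore (4) holds, with $h_\ell=\mathbb P(\tau_0\le\ell)$. In this model, $w_j$ follows a correlated sawtooth pattern and may be unbounded.

**Definition 2.** The delayed plant (1) is *$(Q,S,R)$-dissipative-in-expectation* if there is a $\beta$ such that, for all $T\ge0$ and all admissible $u$,
$$\mathbb E\sum_{k=0}^T\big(y(k)^TQy(k)+2y(k)^TSu(k)+u(k)^TRu(k)\big)\ge-\beta .$$
The same definition applies to an undelayed plant, with $v=u$.

With this definition, the argument of References [1,4,5] applies to networks.

**Theorem 1.** *Let $N$ subsystems be $(Q_i,S_i,R_i)$-dissipative-in-expectation for a common filtration. Connect them by $u=Hy+\eta$, and suppose that the loop determines admissible signals for each deterministic $\eta$. For weights $\lambda_i>0$, put $Q_\Lambda=\mathrm{diag}(\lambda_iQ_i)$, and define $S_\Lambda$ and $R_\Lambda$ likewise. If*
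$$Q_\Lambda+\mathrm{He}(S_\Lambda H)+H^TR_\Lambda H\prec0,$$
*then there are constants $\gamma,\beta$ such that $\mathbb E\|y\|^2\le\gamma\|\eta\|^2+\beta$. In particular, $y\in\ell_2$ almost surely whenever $\eta\in\ell_2$.*

*Proof.* The closed-loop inputs are admissible, so each dissipation inequality applies. Add them with weights $\lambda_i$ and substitute $u=Hy+\eta$. By Young's inequality, the summand is at most $-\varepsilon|y(k)|^2+C|\eta(k)|^2$ for some $\varepsilon,C>0$. Let $T\to\infty$. ∎

The admissibility condition holds automatically if every feedback loop passes through a delay. The remaining task is to verify Definition 2 using only constant delays.

**Definition 3.** A plant is *$(Q,S,R)$-dissipative at the constant delay $w$*, with offset $\beta$, if for all $v$ and $T\ge0$,
$$\sum_{k=0}^T\big(y(k)^TQy(k)+2y(k)^TSv(k+w)\big)+\sum_{j=0}^{T+w}|v(j)|_R^2\ge-\beta.\tag{6}$$

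This is the dissipation inequality for $Gz^{-w}$ with an input that starts at time $-w$. For a time-invariant plant at rest, it is the usual one.

**Assumption 1.** There are causal affine maps
$$(G_vv')(k)=g_k(v)+\sum_{l=0}^kg_{k,l}(v)\,v'(l)$$
with the following properties.

1. The coefficients $g_k$ and $g_{k,l}$ are Borel functions of $v(0),\dots,v(k)$ that are bounded on bounded sets.
2. $G(v)=G_vv$ for every $v$.
3. For each $w\in\mathcal W$, every $G_v$ is $(Q,S,R_w)$-dissipative at the constant delay $w$, with offset $\beta_w\ge0$.

Here $Q\preceq0$, $R_w\succeq0$, and $\sum_wp_w\beta_w<\infty$.

For a linear plant, take $G_v=G$, so that only (6) is required. For a plant
$$x(k+1)=A(x)x+B(x)v,\qquad y=C(x)x+D(x)v,$$
with continuous coefficients, it suffices that the associated linear parameter-varying system satisfy (6) along every parameter trajectory. The next lemma gives a third class. It uses the familiar device of global linearization [14].

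**Lemma 1.** *Let $G(0)=0$, and let each output sample be continuously differentiable. Let $Q\preceq0$ and $R_w\succeq0$. Suppose that, for each $w\in\mathcal W$, the difference of any two trajectories satisfies (6) with $R=R_w$ and $\beta=0$. Then Assumption 1 holds.*

*Proof.* Apply the hypothesis to the inputs $v+\varepsilon v'$ and $v$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This shows that the derivative $G'(v)$ satisfies (6). Because $Q\preceq0$, the left side of (6) is concave in $y$. Hence the average $G_v=\int_0^1G'(sv)\,ds$ also satisfies (6). It has the required causal dependence on $v$, and $G_vv=G(v)$. ∎

## 3 Identifying Stochastic Dissipativity from Constant Delays

### 3.1 General Criteria

The main tool is a decomposition of the delayed signal that does not involve the plant.

**Lemma 2.** *Let the delay process be unbiased with law $p$. Let $u$ be admissible and zero after time $T$, and put $\mathcal E(\Gamma)=\sum_k\mathbb E|u(k)|_\Gamma^2$. There are admissible signals $n_w$, $w\in\mathcal W$, such that*
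$$v=\sum_wp_w\,(z^{-w}u+n_w),\qquad \mathbb E[n_w(j)\mid\mathcal F_{j-w}]=0,\tag{7}$$
*and $n_w(j)$ is the same for all $w\ge j$.*

*For $R_w\succeq0$ with $\sum_wp_wR_w$ convergent, let*
$$J=\sum_wp_w\sum_j\mathbb E|n_w(j)|^2_{R_w}.$$

*(a) If $R_w$ is nondecreasing on $\mathcal W$ and $\sum_wp_wc_wR_w$ converges, then $J\le4\,\mathcal E\big(\sum_wp_wc_wR_w\big)$.*

*(b) If each $w_j$ is independent of $\mathcal F_{j-w_m}$, then $J\le\theta\,\mathcal E\big(\sum_wp_wR_w\big)$.*

*Proof.* The proof has three steps. First, the deviation of $v$ from the mean filter is split according to when it becomes known, and each piece is shared among the delays that are longer than its lead time. Second, the part known $i$ steps ahead is bounded in terms of $t_i$. Third, the bounds are summed by parts.

*Construction.* For a fixed time $j$, abbreviate $u_\ell=u(j-\ell)$ and $\chi_\ell=\mathbf 1\{w_j=\ell\}$. Set
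$$n(j)=\sum_\ell(\chi_\ell-p_\ell)u_\ell,\qquad M_i(j)=\mathbb E[n(j)\mid\mathcal F_{j-i}],\qquad d_i=M_i-M_{i+1}.$$
These sums are finite, $M_0=n$, and $v=\sum_wp_wz^{-w}u+n$.

If $\ell\le i$, then $\mathcal F_{j-i}\subseteq\mathcal F_{j-\ell}$. By (4), such an $\ell$ contributes nothing to $M_i$. With $q_\ell=\mathbb E[\chi_\ell\mid\mathcal F_{j-i}]$, it follows that
$$M_i(j)=\sum_{\ell>i}(q_\ell-p_\ell)u_\ell,\qquad \sum_{\ell>i}q_\ell=1-\sum_{\ell\le i}p_\ell=t_i.\tag{8}$$
In particular, $M_i(j)=0$ if $i\ge j$ or $t_i=0$. Define
$$n_w=\sum_{i=0}^{w-1}\frac{d_i}{t_i}.$$
Each $d_i(j)$ is bounded and $\mathcal F_j$-measurable, and it has mean zero given $\mathcal F_{j-i-1}$. This gives the second identity in (7). Since $\sum_{w>i}p_w=t_i$, one has $\sum_wp_wn_w=\sum_id_i=n$, which gives the first. The value $n_w(j)$ does not depend on $w\ge j$, because $d_i(j)=0$ for $i\ge j$.

*The part known in advance.* For $\Gamma\succeq0$, let $a_i(\Gamma)=\sum_j\mathbb E|M_i(j)|^2_\Gamma$. The claim is that
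$$a_i(\Gamma)\le4\sigma_i\,\mathcal E(\Gamma),\qquad \sigma_i=\sum_{\ell>i}p_\ell t_\ell=\frac12\Big(t_i^2-\sum_{\ell>i}p_\ell^2\Big).\tag{9}$$
In this step, norms and dot products are weighted by $\Gamma$, and $\mathcal E=\mathcal E(\Gamma)$. Write $M_i(j)=V-U$, where
$$V=\sum_{\ell>i}q_\ell u_\ell,\qquad U=\sum_{\ell>i}p_\ell u_\ell .$$
By (8) and the Cauchy–Schwarz inequality, $|V|^2\le t_i\sum_{\ell>i}q_\ell|u_\ell|^2$. By (4), $\mathbb E[q_\ell|u_\ell|^2]=p_\ell\mathbb E|u_\ell|^2$. Hence
$$\sum_j\mathbb E|V|^2\le t_i^2\mathcal E.\tag{10}$$

Next, expand
$$\mathbb E[V\cdot U]=\sum_{\ell,\ell'>i}p_{\ell'}\,\mathbb E[\chi_\ell\,u_\ell\cdot u_{\ell'}].$$
When $\ell'\ge\ell$, both samples are $\mathcal F_{j-\ell}$-measurable, so $\chi_\ell$ may be replaced by $p_\ell$. These terms add up to
$$\tfrac12\mathbb E|U|^2+\tfrac12\sum_{\ell>i}p_\ell^2\,\mathbb E|u_\ell|^2 .$$
When $\ell'<\ell$, use $u_\ell\cdot u_{\ell'}\ge-\frac12(|u_\ell|^2+|u_{\ell'}|^2)$ together with
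$$\mathbb E[\chi_\ell|u_\ell|^2]=p_\ell\mathbb E|u_\ell|^2,\qquad \sum_{\ell>\ell'}\mathbb E[\chi_\ell|u_{\ell'}|^2]=t_{\ell'}\mathbb E|u_{\ell'}|^2 .$$
The last identity is the second part of (8) at level $\ell'$. After summation over $j$, the terms with $\ell'<\ell$ contribute at least $-\sigma_i\mathcal E$. Combining both cases with (10) gives
$$a_i(\Gamma)\le\Big(t_i^2-\sum_{\ell>i}p_\ell^2+2\sigma_i\Big)\mathcal E=4\sigma_i\mathcal E,$$
which is (9).

*Summation.* For $t_i>0$, put $\Gamma_i=t_i^{-2}\sum_{w>i}p_wR_w$. The martingale differences $d_i(j)$ are orthogonal for fixed $j$, so
$$J=\sum_{i:\,t_i>0}\big(a_i(\Gamma_i)-a_{i+1}(\Gamma_i)\big).$$
In case (a), $\Gamma_i$ is $1/t_i$ times the conditional mean of $R_w$ given $w>i$. It is therefore nondecreasing in $i$. By summation by parts and (9), the sum through index $I$ is at most
$$a_0(\Gamma_0)+\sum_{i=1}^Ia_i(\Gamma_i-\Gamma_{i-1})\le4\,\mathcal E\Big(\sum_{i=0}^I(\sigma_i-\sigma_{i+1})\Gamma_i+\sigma_{I+1}\Gamma_I\Big).$$
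If $\mathcal W$ is finite, the term $\sigma_{I+1}\Gamma_I$ vanishes at the last index. Otherwise it tends to zero, since it is bounded by $\sum_{w>I}p_wR_w$. Moreover,
$$\frac{\sigma_i-\sigma_{i+1}}{t_i^2}=\frac{p_{i+1}t_{i+1}}{t_i^2}=h_{i+1}(1-h_{i+1}).$$
Thus $\sum_i(\sigma_i-\sigma_{i+1})\Gamma_i=\sum_wp_wc_wR_w$, which proves (a).

In case (b), $M_i=0$ for $i\ge w_m$, and $t_i=1$ for $i<w_m$. Hence $n_w=n$ for every $w$. With $\Gamma=\sum_wp_wR_w$, independence gives
$$\mathbb E|n(j)|_\Gamma^2=\sum_\ell p_\ell\,\mathbb E|u_\ell|_\Gamma^2-\mathbb E\Big|\sum_\ell p_\ell u_\ell\Big|_\Gamma^2 .$$
Sum over $j$ and apply Parseval's identity to the last term. The result is $J\le\theta\,\mathcal E(\Gamma)$. ∎

The transfer theorem can now be stated.

**Theorem 2.** *Let the delay process be unbiased with law $p$, and let $G$ satisfy Assumption 1. In each of the following cases, the delayed plant is $(Q,S,\overline R)$-dissipative-in-expectation, provided that the series for $\overline R$ converges.*

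*(a) The matrices $R_w$ are nondecreasing on $\mathcal W$, and*
$$\overline R=\sum_wp_w(1+4c_w)R_w .$$

*(b) Each $w_j$ is independent of $\mathcal F_{j-w_m}$, as holds for i.i.d. delays with their natural filtration, and*
$$\overline R=(1+\theta)\sum_wp_wR_w .$$

*In particular, if $R_w=R$ for all $w\in\mathcal W$, then one may take $\overline R=5R$ in case (a) and $\overline R=2R$ in case (b).*

*Proof.* Fix $T$ and an admissible $u$. Setting $u$ to zero after time $T$ does not change $y$ on $[0,T]$. With $n_w$ from Lemma 2, define
$$v_w=z^{-w}u+n_w,\qquad y_w=G_vv_w .$$
The same map $G_v$, evaluated along the actual delayed signal, is used for every $w$. It is affine, so (7) gives
$$y=\sum_wp_wy_w.\tag{11}$$
On $[0,T]$ this is a finite average, because all $w>T$ give the same $v_w$ there. Each $y_w(k)$ is bounded and $\mathcal F_k$-measurable.

For each outcome, apply (6) to the map $G_v$ and the input $v_w$:
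$$\sum_{k=0}^T\Big(y_w(k)^TQy_w(k)+2y_w(k)^TS\big(u(k)+n_w(k+w)\big)\Big)+\sum_{j=0}^{T+w}|u(j-w)+n_w(j)|^2_{R_w}\ge-\beta_w .$$
By (7), $n_w(k+w)$ has mean zero given $\mathcal F_k$. It is therefore orthogonal to both $y_w(k)$ and $u(k)$. Taking expectations leaves
$$\mathbb E\sum_{k=0}^T\big(y_w^TQy_w+2y_w^TSu\big)+\mathcal E(R_w)+\sum_j\mathbb E|n_w(j)|_{R_w}^2\ge-\beta_w .$$
Average these inequalities with weights $p_w$. Since $Q\preceq0$, identity (11) implies $\sum_wp_wy_w^TQy_w\le y^TQy$. Consequently,
$$\mathbb E\sum_{k=0}^T\big(y^TQy+2y^TSu\big)+\mathcal E\Big(\sum_wp_wR_w\Big)+J\ge-\sum_wp_w\beta_w .$$
The two bounds on $J$ in Lemma 2 prove (a) and (b). The final statement follows from (5) and $\theta\le1$. ∎

The factors 5 and 2 do not depend on the plant's dimension, the maximum delay, or the distribution. The weighted forms also allow $R_w$ to grow without bound. For example, consider a packet link that delivers in one step with probability $h$ and otherwise drops the packet. Then $p_w=h(1-h)^{w-1}$ and $c_w=h(1-h)w$, so part (a) applies whenever $R_w$ is nondecreasing and grows at most polynomially.

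### 3.2 Necessity of the Conditions

This section examines, in turn, the condition on the delay process, the factor 2, and the condition on the plant.

For a bounded delay process, let $\mathcal W$ be the set of values that it takes with positive probability. Define its *transfer factor* $\kappa^*$ as the infimum of all $\kappa\ge1$ with the following property: every plant that satisfies Assumption 1 with $R_w=R$ is $(Q,S,\kappa R)$-dissipative-in-expectation.

**Theorem 3.** *Let $(\zeta_k)_{k\in\mathbb Z}$ be stationary and ergodic, and let $\mathcal F_k=\sigma(\zeta_j:j\le k)$. Let $w_k$ be a fixed function of $(\zeta_k,\zeta_{k-1},\dots)$ with values in $\{1,\dots,w_M\}$. If the delay process is unbiased, then $\kappa^*\le5$. Otherwise $\kappa^*=\infty$.*

*More precisely, if it is not unbiased, then for every $\kappa$ there is a SISO LTI plant with finite impulse response that is $(0,\frac12,1)$-dissipative at every constant delay $1,\dots,w_M$, but is not $(0,\frac12,\kappa)$-dissipative-in-expectation.*

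*Proof.* The first statement is Theorem 2(a). For the converse, the bias is used to reverse the phase of a sinusoid, and a resonant plant amplifies the reversal.

*The input.* Put $q_\ell(k)=\mathbb P(w_{k+\ell}=\ell\mid\mathcal F_k)$. These processes are jointly stationary with $w_k$, and at least one of them has positive variance. Let
$$g_k=\sum_\ell q_\ell(k)e^{-\mathrm i\omega\ell}.$$
As a function of $\omega$, the variance $\mathbb E|g_0-\mathbb Eg_0|^2$ is a trigonometric polynomial with constant term $\sum_\ell\mathrm{Var}\,q_\ell(0)>0$. It therefore has finitely many zeros in a period. The spectral measures of the $q_\ell$ have at most countably many atoms. Choose $\omega\in(0,\pi/(8w_M)]$ so that the variance is positive and $-2\omega$ is not one of these atoms.

Define
$$a_k=1+\lambda\,\overline{(g_k-\mathbb Eg_0)},\qquad b_k=e^{-\mathrm i\omega w_k}a_{k-w_k},\qquad \lambda=-\frac{1+\mathbb Eg_0}{\mathbb E|g_0-\mathbb Eg_0|^2}.$$
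Then $\mathbb Ea_0=1$. Conditioning and stationarity give
$$\mathbb Eb_0=\sum_\ell e^{-\mathrm i\omega\ell}\,\mathbb E[q_\ell(0)a_0]=\mathbb E[g_0a_0]=-1 .$$
Take $u(k)=\mathrm{Re}(e^{\mathrm i\omega k}a_k)$ for $k\ge0$. This input is admissible and uniformly bounded. For $k\ge w_M$, the delayed signal is $v(k)=\mathrm{Re}(e^{\mathrm i\omega k}b_k)$.

*The plant.* For $0<\rho<1$, let
$$F_\rho(z)=(1-\rho e^{\mathrm i\omega}z^{-1})^{-1/2}+(1-\rho e^{-\mathrm i\omega}z^{-1})^{-1/2}.$$
Its impulse response is $2\gamma_\ell\rho^\ell\cos(\omega\ell)$, where $(1-x)^{-1/2}=\sum_\ell\gamma_\ell x^\ell$. This response is real and decays geometrically.

On the unit circle, each term of $F_\rho$ has argument in $(-\pi/4,\pi/4)$. Hence $\mathrm{Re}(F_\rho(e^{\mathrm i\phi})e^{-\mathrm i\phi w})\ge0$ whenever $|\phi|\le\pi/(4w_M)$ and $1\le w\le w_M$. The remaining frequencies are separated from $\pm\omega$, so $F_\rho$ is bounded there uniformly in $\rho$. Thus there is a constant $C$, independent of $\rho$, such that
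$$\mathrm{Re}\big(F_\rho(e^{\mathrm i\phi})e^{-\mathrm i\phi w}\big)\ge-C\qquad\text{for all }\phi\text{ and }1\le w\le w_M.\tag{12}$$

*The supply.* Let $y=F_\rho v$. In the time average of $\mathbb E[y(k)u(k)]$, the initial transient disappears, and so do the terms that oscillate as $e^{2\mathrm i\omega k}$. What remains is
$$A_\rho:=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{k=0}^Ty(k)u(k)=\frac12\mathrm{Re}\sum_{\ell\ge0}\gamma_\ell\rho^\ell(1+e^{2\mathrm i\omega\ell})\,\mathbb E[a_\ell\overline{b_0}].$$
Write $\mathbb E[a_\ell\overline{b_0}]=\int e^{\mathrm i\ell\phi}\,d\nu(\phi)$, where $\nu$ is the finite cross-spectral measure. The function $(1-\rho)^{1/2}(1-\rho e^{\mathrm i\phi})^{-1/2}$ has modulus at most one. As $\rho\to1$, it tends to the indicator of $\phi=0$. By dominated convergence,
$$(1-\rho)^{1/2}A_\rho\to\tfrac12\mathrm{Re}\big(\nu(\{0\})+\nu(\{-2\omega\})\big).$$
Ergodicity gives $\nu(\{0\})=\mathbb Ea_0\,\overline{\mathbb Eb_0}=-1$. The second atom is zero, because $a$ is a linear combination of $1$ and the $q_\ell$. Therefore $A_\rho\to-\infty$.

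Finally, truncate the impulse response of $F_\rho$ with $\ell_1$ error at most one, and divide by $C+1$. By (12), Parseval's identity and causality, the resulting plant is $(0,\frac12,1)$-dissipative at each constant delay. Truncation changes the average supply by a bounded amount, and $u$ does not depend on $\rho$. For $\rho$ near one, the time average of $\mathbb E[yu+\kappa u^2]$ is therefore negative, so no offset $\beta$ satisfies Definition 2. ∎

For example, a stationary, irreducible Markov delay on $\{1,2\}$ is unbiased for its natural filtration only if it is i.i.d. Every other such chain has $\kappa^*=\infty$, whereas the correlated delays of a bounded packet link have $\kappa^*\le5$. The plants in the proof have very large gain, so the theorem does not exclude estimates that depend on a gain bound.

**Proposition 1.** *For i.i.d. delays uniform on $\{1,2\}$, with their natural filtration, $\kappa^*=2$. The lower bound already holds over linear time-varying SISO plants.*

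*Proof.* Theorem 2(b) gives $\kappa^*\le2$. Let $1\le\kappa<2$. Choose $K\in(\frac12,1/\kappa)$, and then choose $L$ so that the plant (2) satisfies (3).

Suppose that this plant were $(0,\frac12,\kappa)$-dissipative-in-expectation. Substituting $y=(e_0-u)/K$ would give, for all $T$,
$$\Big(\frac1K-\kappa\Big)\,\mathbb E\sum_{k=0}^Tu(k)^2\le\frac1K\,\mathbb E\sum_{k=0}^Te_0(k)u(k)+\beta .$$
The Cauchy–Schwarz inequality would then give $\mathbb E\|u\|^2<\infty$, contradicting (3). ∎

For nonlinear plants, Assumption 1 cannot be replaced by dissipativity of $G$ alone.

**Proposition 2.** *There is a causal nonlinear SISO plant that is $(0,\frac12,1)$-dissipative at the constant delays 1 and 2, but is not $(0,\frac12,\kappa)$-dissipative-in-expectation for any $\kappa$ when the delays are i.i.d. and uniform on $\{1,2\}$.*

*Proof.* For $w=1,2$, define
$$\Sigma_w(k)=\sum_{j=0}^k\big(y(j-w)v(j)+v(j)^2\big).$$
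Let $k_*$ be the first time at which $\min_w\Sigma_w(k)<-1$. Set $y(k)=(-1)^k$ for $0\le k<k_*$, and $y(k)=0$ thereafter. This defines a causal plant.

Each summand is at least $-\frac14$, and all summands after time $k_*+1$ are nonnegative. Hence $\Sigma_w(k)\ge-\frac32$ for all $k$, which is (6) with $\beta=\frac32$.

Now apply $u(k)=-\delta(-1)^k$, where $0<\delta\le\frac12$, and let $T=\lfloor1/(16\delta^2)\rfloor$. Until the plant stops, the products $y(j-w)v(j)$ for $j\ge2$ are independent symmetric steps of size $\delta$. The steps for $w=1$ and $w=2$ are negatives of each other. The terms with $j<2$ contribute at least $-\delta$. Kolmogorov's maximal inequality gives
$$\mathbb P(k_*\le T)\le\frac{T\delta^2}{(1-\delta)^2}\le\frac14 .$$
Since $y(k)u(k)=-\delta$ before $k_*$, the expected supply is at most $-\frac34\delta T+\kappa\delta^2(T+1)$. This tends to $-\infty$ as $\delta\to0$. ∎

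### 3.3 Comparison with Deterministic Results

Condition (4) implies $\mathbb E\|v\|^2=\mathbb E\|u\|^2$. A pure gain bound therefore passes through an unbiased delay without loss, for any causal plant. The content of Theorem 2 is that phase information, carried by $S$, also survives.

No analogous statement holds for arbitrary delay sequences. A finite factor valid for all sequences in $\{1,2\}$ would also be valid in expectation for every Markov chain on that set, which Theorem 3 rules out.

## 4 Numerical Experiments

Theorem 2 is illustrated on the second-order plant of Reference [1], using the supply rate $(0,\frac12,R)$. The lower conic bound is then $a=-R$. For a stable SISO LTI plant, the smallest valid $R_w$ is
$$-\min_\omega\mathrm{Re}\big(G(e^{\mathrm i\omega})e^{-\mathrm i\omega w}\big).$$
Reading these values from the Nyquist data in [1, Figure 1] and rounding up gives
$$(R_1,\dots,R_5)=(0.15,\ 0.23,\ 0.30,\ 0.37,\ 0.43).$$
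Those curves correspond to the value $0.0381$ for the $(2,1)$ entry of the state matrix, which is printed in [1] as $0.00381$.

When one delay has probability $p_*\ge\frac12$, the bound $\theta\le4p_*(1-p_*)$ is used. Otherwise, $\theta\le1$ is used. No semidefinite program is needed.

| Delay process on $\{1,\dots,5\}$ | $R$ reported in [1] | $\overline R$ from Theorem 2 |
|---|---|---|
| i.i.d., $p=(.01,.01,.01,.01,.96)$ | 2.0 | 0.49 |
| i.i.d., $p=(.05,.05,.05,.10,.75)$ | 1.9 | 0.69 |
| i.i.d., uniform | 2.8 | 0.60 |
| i.i.d., $p=(.75,.10,.05,.05,.05)$ | 0.9 | 0.34 |
| i.i.d., $p=(.96,.01,.01,.01,.01)$ | 0.2 | 0.19 |
| i.i.d., unknown distribution | not treated separately | 0.86 |
| Packet link, uniform transit time | not treated separately | 0.86 |
| Any unbiased process | not treated separately | 2.15 |

For the last three rows, Reference [1] offers only its worst-case bound $R=4.1$, which also covers adversarial delays.

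By Theorem 1, every static negative feedback gain $0<K<1/\overline R$ gives finite gain in expectation. For the fourth distribution, this certifies $K=2.9$, compared with $K=1.1$ in [1]. Any $K<1/0.86$, which includes $K=1.1$, is certified for every i.i.d. distribution on these five delays.

## 5 Conclusion

For supply rates with $Q\preceq0$, and for plants that are linear or have a dissipative linear embedding, constant-delay certificates remain valid in expectation under every unbiased delay process. Theorem 2 shows that the cost is a factor of at most five in $R$, or two for i.i.d. delays. Theorem 3 shows that, among bounded, stationary, ergodic processes, no others admit a finite factor. Combined with Theorem 1, these results turn constant-delay analysis into a stability test for networks with random transit times and dropouts.

Two constants remain undetermined. The best factor valid for all unbiased processes lies between 2 and 5. Also, Proposition 1 uses a time-varying plant, so the best factor for LTI plants under i.i.d. delays may be smaller than 2.
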